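# A Short Proof of the FDR Bound for the Auto-Encoding Knockoff Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Zheng (2018) generate knockoffs by passing the covariates through an encoder and a decoder. Their main theorem states that if both working models have log-density error at most $a_n$, then the false discovery rate (FDR) is at most $q\exp\{8na_n^2+8\sqrt{n\log p}\,a_n\}$. Their argument rests on the robustness theory of Barber, Candès and Samworth. This paper gives a short, self-contained proof, consisting of a sign flip, one likelihood ratio and Hölder's inequality. The proof yields the smaller bound $q\exp\{a_n\sqrt{8n\log\min(p,1/q)}\}$.

## 1 Introduction

A scientist who fits a predictive model often wants to know which variables matter, with a guarantee that few of the reported ones are spurious. The FDR (Benjamini and Hochberg, 1995) expresses such a guarantee. Knockoffs (Barber and Candès, 2015; Candès et al., 2018) deliver it for any learning method, provided the distribution of the covariates is known. When that distribution is learned, one must ask how much of the guarantee survives.

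The setting is as follows. We observe $n$ i.i.d. copies of $(X,Y)$, where $X=(X_1,\dots,X_p)$. The conditional law of $Y$ given $X=x$ depends only on the coordinates in the set $S$ of true factors, and we write it as $K(dy\mid x_S)$. A target level $q\in(0,1)$ is fixed.

**Definition 1.1** (Candès et al., 2018). A vector $\tilde X$ is a **Model-X knockoff** of $X$ if $\tilde X$ is independent of $Y$ given $X$, and the law of $(X,\tilde X)$ is unchanged when $X_j$ and $\tilde X_j$ are swapped for any set of indices $j$.

From the $n$ rows of $(X,\tilde X,Y)$ one computes feature statistics $W=(W_1,\dots,W_p)$. They may be arbitrary, subject to the *flip-sign property*: swapping the $j$th column with its knockoff turns $W$ into
$$W^{(j)}=(W_1,\dots,-W_j,\dots,W_p).$$
Let
$$R(t)=\#\{j:W_j\ge t\},\qquad N(t)=\#\{j:W_j\le -t\},\qquad \mathcal T=\{|W_1|,\dots,|W_p|\}\setminus\{0\}.$$
The procedures Knockoff ($c=0$) and Knockoff+ ($c=1$) select
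$$\hat S=\{j:W_j\ge\tau\},\qquad \tau=\min\{t\in\mathcal T:\ c+N(t)\le qR(t)\},\tag{1}$$
with $\min\emptyset=\infty$. Their error is measured by
$$F=\frac{|\hat S\setminus S|}{D},\qquad D=\begin{cases}|\hat S|\vee1&\text{(Knockoff+)},\\ |\hat S|+q^{-1}&\text{(Knockoff)}.\end{cases}$$
Thus $EF$ is the FDR for Knockoff+ and the modified FDR for Knockoff. In both cases (1) gives
$$qD\ge 1+N(\tau)\qquad\text{whenever }\hat S\ne\emptyset.\tag{2}$$

For exact knockoffs, Barber and Candès (2015) and Candès et al. (2018) proved $EF\le q$ by optional stopping. Sesia et al. (2019) and Gimenez et al. (2018) constructed exact knockoffs in latent variable models. Liu and Zheng (2018, Theorem 2.2) allowed the latent model to be approximate, by reducing to results of Barber et al. (2020). That route computes the conditional odds of each swap, controls them by $p$ observed divergences $\widehat{KL}_j$, and uses a leave-one-out analysis to prove
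$$\mathrm{FDR}\le qe^{\varepsilon}+P\big(\max_j\widehat{KL}_j>\varepsilon\big).$$
A tail estimate and a union bound then control the last term. This leaves an additive failure probability, which does not appear in the bound stated by Liu and Zheng.

In this paper we compare the data with a single reference distribution, the one described by the decoder. Knockoffs are exact under that distribution, and Hölder's inequality carries the exact guarantee over to the true one. No swap odds, observed divergences, exceptional events or union bound are needed, and no additive term arises.

The ingredients have earlier sources. Our proof of the exact case condenses the leave-one-out argument of Barber et al. (2020): one auxiliary threshold replaces their family of thresholds and the lemma comparing them. Comparison with an ideal distribution, in total variation, is used by Berrett et al. (2020) for conditional independence tests and by Zhang (2026) for the Knockoff+ threshold. The Hölder step follows Mironov's proof of advanced composition in differential privacy (Mironov, 2017, Proposition 4). The moment estimate is the convexity argument of Hoeffding (1963); see Bun and Steinke (2016, Proposition 3.3) for a sharper one. Everything we use from these sources is proved below.

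## 2 An FDR Bound for Knockoffs With Latent Encoding Variables

The generator has two working models: an encoder $Q_{Z|X}(z|x)$ and a decoder with independent coordinates,
$$Q_{X|Z}(x|z)=\prod_{j=1}^p Q_{X_j|Z}(x_j|z).$$
The main example is the additive decoder $Q_{X|Z}(x|z)=q_\epsilon(x-\hat f(z))$, with $q_\epsilon=\prod_jq_{\epsilon_j}$. As in the analysis of Liu and Zheng, the fitted models are treated as fixed. Densities are taken with respect to fixed dominating measures, so the variables may be continuous, discrete or mixed.

> **Algorithm 1** (Liu and Zheng, 2018). Independently for each row, and without using $Y$:
> 1. Draw $\tilde Z$ from $Q_{Z|X}(\cdot\,|X)$.
> 2. Draw $\tilde X$ from $Q_{X|Z}(\cdot\,|\tilde Z)$.

Given a latent density $p_Z$, define the reference distribution of one row by
$$P_0:\qquad p_Z(z)\,Q_{X|Z}(x|z)\,Q_{X|Z}(\tilde x|z)\,K(dy\mid x_S).\tag{3}$$
By Bayes' rule, this is the law of $(\tilde Z,X,\tilde X,Y)$ when the encoder and decoder are the true conditional distributions. Write $E_0$ for expectation when the rows are i.i.d. from $P_0$. We begin with this exact case, in which the result is known.

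**Theorem 2.1.** *Under $P_0$, the vector $\tilde X$ is a Model-X knockoff of $X$, and $E_0F\le q$.*

**Proof:** Given the latent variable, the $2p$ coordinates of $(X,\tilde X)$ are independent, and $X_j$ and $\tilde X_j$ have the same law. Since $Y$ is drawn using $X_S$ alone, $\tilde X$ is a knockoff. For the same reason, swapping an index $j\notin S$ preserves the law of $(X,\tilde X,Y)$. Hence $W^{(j)}=_dW$ for $j\notin S$.

Define, as functions of $W$,
$$\sigma(W)=\min\{t\in\mathcal T:\ c+N(t)-1\le q(R(t)+1)\},\qquad b_j(W)=\frac{\mathbf 1\{W_j\le-\sigma\}}{N(\sigma)\vee1}.$$
Then $\sum_jb_j(W)\le1$.

Suppose $j\in\hat S$, so that $W_j\ge\tau$. Flipping $W_j$ leaves $\mathcal T$ unchanged. At each $t\in\mathcal T$ with $t\le\tau$, it raises $N(t)$ by one and lowers $R(t)$ by one. For these $t$, the inequality defining $\sigma(W^{(j)})$ is therefore the inequality defining $\tau(W)$. Thus $\sigma(W^{(j)})=\tau(W)$, and (2) gives
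$$b_j(W^{(j)})=\frac1{1+N(\tau)}\ge\frac1{qD},$$
where $N$, $\tau$ and $D$ are computed from $W$. Summing over $j\in\hat S\setminus S$ and taking expectations,
$$E_0F\le q\sum_{j\notin S}E_0\,b_j(W^{(j)})=q\sum_{j\notin S}E_0\,b_j(W)\le q.\qquad\square$$

We now allow both working models to be wrong. Let $Z\sim p_Z$ be a random vector jointly distributed with $X$, and let $\hat X$ be drawn from $Q_{X|Z}(\cdot\,|Z)$. The compatibility conditions are that, for all $x$ and $z$,
$$\left|\log\frac{Q_{X|Z}(x|z)}{p_{X|Z}(x|z)}\right|\le a_n,\qquad \left|\log\frac{p_{Z|\hat X}(z|x)}{Q_{Z|X}(z|x)}\right|\le a_n,\tag{4}$$
with $0/0$ read as $1$.

These are the conditions of Liu and Zheng. They write the first as $\sup|\log(q_\epsilon/p_{\hat\epsilon})|\le a_n$, for the additive decoder and the residual $\hat\epsilon=X-\hat f(Z)$. In their proof $p_{\hat\epsilon}$ serves as the density of the residual given $Z$, that is, $p_{X|Z}(x|z)=p_{\hat\epsilon}(x-\hat f(z))$. Section 3 shows that this reading is necessary.

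**Theorem 2.2.** *Assume (4), and let $M=\min(p,1/q)$. For knockoffs generated by Algorithm 1 and any statistics with the flip-sign property, the FDR of Knockoff+ and the modified FDR of Knockoff satisfy*
$$EF\ \le\ q\exp\big\{a_n\sqrt{8n\log M}\big\}\ \le\ q\exp\big\{8na_n^2+8\sqrt{n\log p}\;a_n\big\}.$$

**Proof:** Write $a=a_n$. We may assume $a>0$, since the case $a=0$ follows by letting $a\downarrow0$.

The true law of a row $(\tilde Z,X,\tilde X,Y)$ is
$$P:\qquad p_X(x)\,Q_{Z|X}(z|x)\,Q_{X|Z}(\tilde x|z)\,K(dy\mid x_S).$$
In (3) we have $p_Z(z)Q_{X|Z}(x|z)=p_{\hat X}(x)p_{Z|\hat X}(z|x)$, so
$$u:=\log\frac{dP}{dP_0}=\log\frac{p_X(x)}{p_{\hat X}(x)}+\log\frac{Q_{Z|X}(z|x)}{p_{Z|\hat X}(z|x)}.$$
Integrating $e^{-a}Q_{X|Z}\le p_{X|Z}\le e^aQ_{X|Z}$ against $p_Z$ shows that the first term lies in $[-a,a]$. So does the second, by (4). Thus $|u|\le2a$.

By Jensen's inequality, $E_0u\le\log E_0e^u=0$. For $r>0$, bounding $e^{ru}$ by its chord over $[-2a,2a]$ gives
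$$E_0e^{ru}\le\cosh(2ar)+\frac{\sinh(2ar)}{2a}\,E_0u\le\cosh(2ar)\le e^{2a^2r^2}.$$
The rows are independent, so the likelihood ratio $L$ of the whole sample satisfies $E_0L^r\le e^{2na^2r^2}$.

Put $G=F/q$. Theorem 2.1 gives $E_0G\le1$. Also $0\le G\le M$, because $F\le1$ and, by (2), $F\le pq$. For $r>1$, Hölder's inequality yields
$$EG=E_0[GL]\le\big(E_0[GL^r]\big)^{1/r}\big(E_0G\big)^{1-1/r}\le\exp\Big\{\frac{\log M}{r}+2na^2r\Big\}.$$
The resulting bound on $EG$ also holds for $0<r\le1$, since then $G\le M\le M^{1/r}$. The infimum of the exponent over $r>0$ is $a\sqrt{8n\log M}$. This proves the first inequality, and the second follows from $M\le p$. $\square$

In particular, for fixed $q$, the condition $a_n=o(n^{-1/2})$ gives $\mathrm{FDR}\le q+o(1)$ however fast $p$ grows. Liu and Zheng obtained this conclusion under $a_n=o((n\log p)^{-1/2})$.

## 3 Discussion and Future Directions

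The theorem would be false if $p_{\hat\epsilon}$ were taken to be only the marginal density of a residual that depends on $Z$. To see this, fix $p\ge1/q$ and take
$$Z\sim\mathcal N(0,I_p),\quad X=2Z,\quad \hat f(z)=z,\quad q_\epsilon=\mathcal N(0,I_p),\quad Q_{Z|X}(\cdot\,|x)=\mathcal N(x/2,I_p/2).$$
The residual $\hat\epsilon=Z$ has marginal density $q_\epsilon$, and $Q_{Z|X}=p_{Z|\hat X}$. The marginal version of the conditions therefore holds with $a_n=0$. However, $EX_j^2=4$ and $E\tilde X_j^2=5/2$. Let $Y$ be independent of $X$, and use $W_j=\sum_i(X_{ij}^2-\tilde X_{ij}^2)$. By the law of large numbers, all the $W_j$ are positive with probability tending to one. Knockoff+ then selects every variable, so its FDR tends to one.

The hypothesis can be weakened in a different way. The first condition in (4) was used only to obtain $|\log(p_X/p_{\hat X})|\le a_n$. It is therefore enough that the decoder reproduce the distribution of $X$ to this accuracy, and that the encoder be equally close to the decoder's posterior. No joint distribution of $X$ and $Z$ needs to be specified.

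The proof relies on having one reference distribution for all $p$ coordinates, which a decoder always provides. The theory of Barber et al. (2020) also covers estimated conditionals that come from no joint distribution, and we do not replace it there. The proof also relies on independent rows. By conditioning, it covers networks trained on a separate sample. Training and selecting on the same rows lies outside both the original argument and this one, and is a natural direction for further work.
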